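# Smoothing over the Past: How Far a Change Must Spread in Time-Varying Multiuser Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—When the data of one user in a multiuser optimization problem change, how many hops away must other users revise their decisions? We consider sequences of feasible convex problems on a network of $N$ users, with bounded decision sets and Lipschitz costs and constraints that couple only neighbors. Every constraint must hold within $\varepsilon$ at all times. We prove that a radius $O(2^{\log^* N}/\varepsilon)$ suffices on every network and over an infinite horizon, without smoothness or strong convexity. For small $\varepsilon\ge N^{-1/2}$, this order is necessary for some linear flow problems on networks of degree four, even when the future is known. In the same range, rules without memory, such as following a regularized optimizer, need radius $\Omega((\log N)/\varepsilon)$ in the worst case. For fixed degree and accuracy, a radius $O(2^{\log^* N})$ also keeps the cost within $\varepsilon$ per user of the optimum. In that setting, a distributed version sends, after initialization, an amortized number of messages per change that is polylogarithmic in $N$ and the horizon. The length of these messages is unrestricted.

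## I. INTRODUCTION

We consider a network of users $i\in\{1,\dots,N\}$, each of which controls a decision vector $\mathbf x_i$. At discrete time $k$, user $i$ holds a convex cost $f_i^k$ and a convex constraint function $d_i^k$, which depend on its own decision and on those of its neighbors. For each $k\ge0$, the users face the problem

$$\underset{\mathbf x}{\text{minimize}}\quad f^k(\mathbf x):=\sum_{i=1}^N f_i^k(\mathbf x) \tag{1a}$$

$$\text{subject to}\quad d_i^k(\mathbf x)\le0,\quad \mathbf x_i\in X_i,\quad i=1,\dots,N, \tag{1b}$$

where $\mathbf x\in\mathbb R^n$ stacks the decisions.

Simonetto and Leus [1], building on [2], track a doubly regularized version of such a problem with one communication round per time step. Their error floor is governed by the drift of the regularized optimizer, which is assumed to be bounded. Assumptions of this type are standard [3]; see [4] for recent work without strong convexity. They leave open how much the decisions actually have to vary when the problem varies. In a large network, an event usually concerns few users, and one would like the others to carry on undisturbed.

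In this paper, we determine the worst-case *adjustment radius*: the distance from a change beyond which all users can keep their decisions exactly as they were, while every constraint holds within $\varepsilon$. A single change is easy to absorb, by interpolating between the old and the new optimizer over $1/\varepsilon$ hops. The difficulty is that the errors of repeated repairs accumulate.

Two approaches to locality are available. Sensitivity analysis shows that the effect of a perturbation decays exponentially with distance, under strong convexity or second-order conditions and at a rate set by the conditioning [5]–[7]. Averaging the solutions of local subproblems, typically over low-diameter decompositions, needs no conditioning and leads to radii of order $(\log N)/\varepsilon$ [8]–[11]. On an expander, however, such a radius covers the whole network. We know of no sublogarithmic bound for general convex coupling. Related work studies the adjustment radius of graph labeling problems [12], the stability of regularized linear programs [13], competitive movement for packing and covering constraints [14], and selective communication in time-varying optimization [15].

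We prove the following for feasible problems with bounded decision sets and Lipschitz functions.

1. A radius $62\cdot2^{\log^*N}/\varepsilon$ suffices on every network. For fixed degree and accuracy, a radius $O(2^{\log^*N})$ also gives near-optimal cost (Theorem 1). The number of users disturbed by a change then grows more slowly than any fixed iterate of $\log N$.
2. For fixed degree and accuracy and a finite horizon, a distributed version needs polylogarithmically many messages of unrestricted length per change, amortized and after initialization (Theorem 2). Under slow drift, it runs with one round per time step (Corollary 1).
3. For small $\varepsilon\ge N^{-1/2}$, the order $2^{\log^*N}/\varepsilon$ is optimal in the worst case. It is also a lower bound on the average $\ell_1$ movement per change (Theorem 3). Without memory, a radius of order $(\log N)/\varepsilon$ is necessary (Proposition 7).

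The idea is to let each user average its own coordinates of *past* optimizers. Choosing the weights turns out to be an interior point problem of the kind studied in differential privacy [16]–[18]. In particular, Cohen et al. [18] found the rate $\tilde\Theta(2^{\log^*|X|})$ for private quasi-concave optimization over a domain $X$. The recursions in Propositions 1 and 6 adapt the domain-reduction ideas of these works to total variation. Our contribution is the connection with convex tracking in both directions, the treatment of an infinite horizon and of the cost, and the realization of the lower bound by flows of bounded degree.

## II. ASSUMPTIONS AND PROBLEM FORMULATION

The network is a fixed undirected graph $G=(V,E)$ with $N\ge2$ users and maximum degree $\Delta$. We write $B(i,s)$ for the set of users within $s$ hops of $i$, and $X:=\prod_iX_i$. A function $\varphi:\mathbb R^n\to\mathbb R$ is *$C$-local at $i$* if it is convex and

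$$|\varphi(\mathbf x)-\varphi(\mathbf y)|\le C\max_{l\in B(i,1)}\|\mathbf x_l-\mathbf y_l\|\quad\text{for all }\mathbf x,\mathbf y.$$

*Assumption 1:* Each $X_i$ is nonempty, compact and convex, with diameter at most 1. For all $i$ and $k$, the functions $f_i^k$ and $d_i^k$ are 1-local at $i$.

*Assumption 2:* Problem (1) is feasible for every $k$.

The unit constants only fix the scale, and several constraints of one user can be replaced by their maximum. The model includes that of [1] when the functions are Lipschitz on $X$ uniformly in time and the coupling cost is a sum of convex neighborhood terms. Both conditions hold in the case study of [1].

Let $\mathbf x^{k,*}$ be an optimizer chosen at time $k$, and let $f^{k,*}$ be the optimal value. For $\varepsilon\in(0,1]$, a sequence $\mathbf v(k)\in X$ is *$\varepsilon$-feasible* if $d_i^k(\mathbf v(k))\le\varepsilon$ for all $i,k$. It is *$\varepsilon$-optimal* if $f^k(\mathbf v(k))\le f^{k,*}+\varepsilon N$ for all $k$.

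User $i$ *changes* at time $k\ge1$ if $(f_i^k,d_i^k)\ne(f_i^{k-1},d_i^{k-1})$. Changes may be of any size, and many may occur at once. The sequence $\mathbf v(k)$ has *adjustment radius* $r$ if

$$\mathbf v_i(k)=\mathbf v_i(k-1)\quad\text{whenever no user in }B(i,r)\text{ changes at time }k. \tag{2}$$

A rule is *causal* if $\mathbf v(k)$ depends only on the problems up to time $k$. It is *memoryless* if $\mathbf v(k)$ is a fixed function of the current problem. Condition (2) restricts who moves, and places no limit on the information used. Communication is treated in Section V.

The symbol $\log$ denotes the base 2 logarithm. We set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\log^*N$ is the least $j$ with $\operatorname{tow}(j)\ge N$. The total variation distance $\operatorname{TV}(p,p')=\frac12\|p-p'\|_1$ is the least probability of disagreement over all couplings of $p$ and $p'$. Random draws below serve only to define weights, so all algorithms are deterministic.

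## III. SMOOTHING OVER THE PAST AND TRACKING ALGORITHM

Let $\tau_i(k)$ be the last time up to $k$ at which user $i$ changed, or 0 if there is none. Every optimizer $\mathbf x^{t,*}$ with $\tau_i(k)\le t\le k$ satisfies the current constraint of user $i$. We seek a distribution on such times that is nearly the same for neighbors and that ignores distant changes.

A *profile of order $r$* is a sequence $a=(a_0\le\dots\le a_r)$ of nonnegative integers. Two profiles *interlace* (compare [19]) if

$$a_{s-1}\le a'_s\quad\text{and}\quad a'_{s-1}\le a_s,\qquad s=1,\dots,r.$$

The profile of user $i$ at time $k$ is

$$a_s(i,k):=\max_{l\in B(i,s)}\tau_l(k),\qquad s=0,\dots,r. \tag{3}$$

Neighbors have interlacing profiles. All entries lie in $L_k:=\{\tau_i(k):i\in V\}$.

A *selector of order $r$ and accuracy $\eta$ on a set $L$* assigns to each profile $a$ with entries in $L$ a distribution $P(a)$ on the integers of $[a_0,a_r]$, such that $\operatorname{TV}(P(a),P(a'))\le\eta$ for interlacing $a,a'$. The selected integer need not belong to $L$.

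*Proposition 1:* Suppose that a selector of order $r$ and accuracy $\eta$ on $\{0,\dots,n-1\}$ is given. Let $L\subseteq\{0,\dots,k\}$. Suppose that the integers $0,\dots,k$ have ranks in $\{0,\dots,n-1\}$, and that every interval with endpoints in $L$ has a unique point of maximum rank. Then, for each integer $h\ge1$, there is a selector of order $2r+4h$ and accuracy $\eta+1/h$ on $L$. Its value at $a$ depends only on $a$ and on the ranks in $[a_0,a_{2r+4h}]$.

*Proof:* Put $m=r+2h$ and $I_s=[a_{m-s},a_{m+s}]$ for $0\le s\le m$. For $0\le s\le r$, let $b_s$ be the maximum rank in $I_{h+s}$. Apply the given selector to the profile $b$ to draw $\ell\in[b_0,b_r]$.

Call a point *marked* if its rank is at least $\ell$, and regard $\pm\infty$ as marked. Since $\ell\ge b_0$, the interval $I_h$ has at most one marked point. Since $\ell\le b_r$, the interval $I_{m-h}$ has at least one.

Let $\sigma(t)$ be the least $s$ with $t\in I_s$, and put $\sigma(t)=m$ outside $I_m$. Let $g^-$ be the last marked point not exceeding $a_m$, and $g^+$ the first one exceeding $a_m$. Output $g^-$ with probability

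$$\frac12+\frac{\sigma(g^+)-\sigma(g^-)}{2h}, \tag{4}$$

truncated to $[0,1]$, and output $g^+$ otherwise. One candidate lies in $I_{m-h}$, so a candidate outside $I_m$ has probability zero. This proves the claims on the support and on the dependence on ranks.

Now let $a'$ interlace $a$, with $a_m\le a'_m$. We have $I_{s-1}\subseteq I'_s$ and $I'_{s-1}\subseteq I_s$. Hence $b,b'$ interlace, and $|\sigma-\sigma'|\le1$. Couple the draws so that $\ell=\ell'$ with probability at least $1-\eta$, and fix such a common value.

If $(a_m,a'_m]$ has no marked point, the two profiles have the same candidates, and the probabilities (4) differ by at most $1/h$. Otherwise, it contains a marked point $g\in I_1\cap I'_1$, which is the only marked point of $I_h$ and of $I'_h$. For each profile, $g$ is then a candidate with $\sigma\le1$, while the other candidate has $\sigma\ge h+1$. Both profiles output $g$ with probability one. ■

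Iterating this step exponentiates the domain and roughly doubles the order. To avoid any dependence on the elapsed time, we also use an online unique-maximum coloring, in the spirit of [20].

*Proposition 2:* Let $\eta\in(0,1]$.

1. For $T\ge2$, there is a selector on $\{0,\dots,T\}$ of accuracy $\eta$ and order at most $62\cdot2^{\log^*T}/\eta$.
2. There are selectors $P_k$ on $L_k$, $k\ge0$, of accuracy $\eta$ and common order $r\le62\cdot2^{\log^*N}/\eta$. They depend only on the history up to $k$, and $P_k(a)=P_{k-1}(a)$ whenever both are defined.

*Proof:* Define $h_j=\lceil6(3/2)^j/\eta\rceil$ and

$$n_0=4,\quad n_{j+1}=2^{n_j-1},\qquad r_0=\lfloor6/\eta\rfloor,\quad r_{j+1}=2r_j+4h_j.$$

On $\{0,1,2,3\}$, select a uniformly random entry of a profile of order $r_0$. For interlacing profiles, the numbers of entries below any threshold differ by at most one. The accuracy is therefore $3/(r_0+1)\le\eta/2$.

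On $\{0,\dots,n_{j+1}-1\}$, give 0 the rank $n_j-1$, and give $t>0$ the exponent of the largest power of two dividing it. Every interval has a unique point of maximum rank. By Proposition 1 and induction, there is a selector of order $r_j$ on $\{0,\dots,n_j-1\}$ with accuracy $\eta/2+\sum_{i<j}1/h_i\le\eta$. Since $h_i\le7(3/2)^i/\eta$,

$$2^{-j}r_j=r_0+\sum_{i<j}2^{1-i}h_i\le62/\eta.$$

Induction also gives $n_j\ge\operatorname{tow}(j+1)+2$, which proves 1).

For 2), give time 0 the rank 0. Give time $k\ge1$ the least nonnegative rank that differs from the maximum rank on $[t,k-1]$ for every $t\in L_{k-1}$. As $|L_{k-1}|\le N$, no rank exceeds $N$. Since $L_k\subseteq L_{k-1}\cup\{k\}$, induction shows that $[t,k]$ has a unique point of maximum rank for every $t\in L_k$. If $s\le t$ both lie in $L_k$, then $s\in L_t$, so the same holds for $[s,t]$.

Let $J=\log^*N$, so that $n_{J-1}>N$. Apply Proposition 1 with these ranks, the selector of order $r_{J-1}$, and $h=h_{J-1}$. The resulting selector $P_k$ has order $r_J$ and accuracy $\eta$. Ranks are never revised, which gives the last claim. ■

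---

**Algorithm 1** Smoothing over the past

Fix an accuracy $\eta$. At each time $k\ge0$:

1. compute $\mathbf x^{k,*}$ and the rank of $k$;
2. form the profiles (3) and the weights $p_i=P_k(a(i,k))$;
3. set $\mathbf v_i(k)=\sum_tp_i(t)\,\mathbf x_i^{t,*}$ for each user $i$.

---

## IV. PROPERTIES OF THE PROPOSED RULE

We first bound the error caused by letting neighbors average with slightly different weights.

*Proposition 3:* Let $\mathbf x^\alpha\in X$ be finitely many points. Let $p_i$ be distributions on the labels $\alpha$, with $\operatorname{TV}(p_i,p_l)\le\eta$ for $(i,l)\in E$. Put $\bar{\mathbf x}_i=\sum_\alpha p_i(\alpha)\mathbf x_i^\alpha$. If $\varphi$ is $C$-local at $i$, then

$$\varphi(\bar{\mathbf x})\le\sum_\alpha p_i(\alpha)\varphi(\mathbf x^\alpha)+C\eta. \tag{5}$$

If each $\mathbf x^\alpha$ minimizes $\sum_i\varphi_i^\alpha$ over $X$, where $\varphi_i^\alpha$ is $C$-local at $i$, then for all $\mathbf y\in X$,

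$$\sum_{i,\alpha}p_i(\alpha)\big(\varphi_i^\alpha(\mathbf x^\alpha)-\varphi_i^\alpha(\mathbf y)\big)\le2C\eta\Delta N. \tag{6}$$

*Proof:* Let $\mathbf w=\sum_\alpha p_i(\alpha)\mathbf x^\alpha$. For $l\in B(i,1)$, the vector $\bar{\mathbf x}_l-\mathbf w_l$ equals $\operatorname{TV}(p_i,p_l)$ times a difference of two points of $X_l$. Its norm is thus at most $\eta$, and Jensen's inequality at $\mathbf w$ gives (5).

For (6), the optimality conditions on the product set $X$ give subgradients $\mathbf g_i^\alpha\in\partial\varphi_i^\alpha(\mathbf x^\alpha)$ whose blocks satisfy

$$\sum_i\langle\mathbf g_{il}^\alpha,\mathbf x_l^\alpha-\mathbf y_l\rangle\le0\quad\text{for every }l,\alpha.$$

These blocks have norm at most $C$ and vanish for $l\notin B(i,1)$. The left side of (6) is therefore at most

$$\sum_{i,l,\alpha}p_i(\alpha)\langle\mathbf g_{il}^\alpha,\mathbf x_l^\alpha-\mathbf y_l\rangle\le\sum_{i,l,\alpha}\big(p_i(\alpha)-p_l(\alpha)\big)\langle\mathbf g_{il}^\alpha,\mathbf x_l^\alpha-\mathbf y_l\rangle.$$

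Each of the at most $\Delta N$ ordered pairs of neighbors contributes at most $2C\eta$. ■

Applied to the Lagrangian, (6) controls the cost in terms of the multipliers. These may be large or may fail to exist, so we also give a construction that avoids them. Set

$$\rho_0=\lceil2/\varepsilon\rceil,\qquad M=\frac{8(\Delta+1)^{\rho_0}}{\varepsilon^2},\qquad\eta=\frac{\varepsilon}{2(1+M)(1+2\Delta)}. \tag{7}$$

Let each label $\alpha$ carry a time $t$, a set $S\subseteq V$, and two points of $X$:

- a point $\mathbf x^\alpha$ with $d_i^t(\mathbf x^\alpha)\le0$ for all $i\in S$;
- a minimizer $\mathbf z^\alpha$ of $\sum_{i\in S}\big(f_i^t+M\max\{0,d_i^t\}\big)$ over $X$.

Weights $p_i$ are *admissible at time $k$* if two conditions hold. First, $\operatorname{TV}(p_i,p_l)\le\eta$ for neighbors. Second, $p_i(\alpha)>0$ implies that $i\in S$ and that user $i$ has the same data at times $t$ and $k$.

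Let $\bar{\mathbf x}$ and $\bar{\mathbf z}$ be the corresponding averages, and let $D=\{i:d_i^k(\bar{\mathbf z})>\varepsilon/2\}$. With $\operatorname{dist}(i,\emptyset)=\infty$, define

$$\mathbf v_i=\theta_i\bar{\mathbf x}_i+(1-\theta_i)\bar{\mathbf z}_i,\qquad\theta_i=\max\{0,1-\operatorname{dist}(i,D)/\rho_0\}. \tag{8}$$

*Proposition 4:* For admissible weights, $d_i^k(\mathbf v)\le\varepsilon$ for all $i$, and $f^k(\mathbf v)\le f^{k,*}+\varepsilon N$.

*Proof:* By (5), $d_i^k(\bar{\mathbf x})\le\eta\le\varepsilon/2$. If $\theta_i<1$, then also $d_i^k(\bar{\mathbf z})\le\varepsilon/2$. The values $\theta_i$ of neighbors differ by at most $\varepsilon/2$. Applying (5) to the two points $\bar{\mathbf x},\bar{\mathbf z}$ gives $d_i^k(\mathbf v)\le\varepsilon$.

Next apply (5) and (6) to the points $\mathbf z^\alpha$ and the penalized terms, taken as zero outside $S$. With $C=1+M$ and $\mathbf y=\mathbf x^{k,*}$, we obtain

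$$f^k(\bar{\mathbf z})+M\sum_i\max\{0,d_i^k(\bar{\mathbf z})\}\le f^{k,*}+\varepsilon N/2. \tag{9}$$

Assumption 1 gives $f^k(\bar{\mathbf z})\ge f^{k,*}-N$, and so $|D|\le4N/(M\varepsilon)$. The values $f_i^k(\mathbf v)$ and $f_i^k(\bar{\mathbf z})$ differ by at most 1, and they coincide unless $\operatorname{dist}(i,D)\le\rho_0$. There are at most $(\Delta+1)^{\rho_0}|D|\le\varepsilon N/2$ such users. Together with (9), this proves the claim. ■

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$.

1. Algorithm 1 with $\eta=\varepsilon$ is causal and $\varepsilon$-feasible, with adjustment radius at most
$$62\cdot2^{\log^*N}/\varepsilon.$$
If each problem has optimal Lagrange multipliers in $[0,\Lambda]^N$, then $f^k(\mathbf v(k))-f^{k,*}\le\varepsilon N(1+2\Delta(1+\Lambda))$ for all $k$.
2. With no assumption on multipliers, there is a causal, $\varepsilon$-feasible and $\varepsilon$-optimal rule with adjustment radius at most $C\,2^{\log^*N}$, where $C$ depends only on $\Delta$ and $\varepsilon$.

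*Proof:* If no user in $B(i,r)$ changes at time $k$, the profile of $i$ stays the same. By Proposition 2, so do $p_i$ and $\mathbf v_i$.

Since $p_i$ is supported in $[\tau_i(k),k]$, user $i$ has its current data at every time $t$ in the support. Thus $d_i^k(\mathbf x^{t,*})\le0$, and (5) gives $\varepsilon$-feasibility.

For the cost, take $\varphi_i^t=f_i^t+\lambda_i^td_i^t$, $C=1+\Lambda$ and $\mathbf y=\mathbf x^{k,*}$ in (6). When $p_i(t)>0$, complementary slackness gives $\varphi_i^t(\mathbf x^{t,*})=f_i^k(\mathbf x^{t,*})$, and feasibility gives $\varphi_i^t(\mathbf y)\le f_i^k(\mathbf y)$. Adding (5) for the functions $f_i^k$ proves 1).

For 2), use the weights of Algorithm 1 with $\eta$ from (7). The label $t$ carries $S=V$ and two points that are fixed at time $t$. These weights are admissible, so Proposition 4 applies. The averages $\bar{\mathbf x},\bar{\mathbf z}$ have adjustment radius $r\le62\cdot2^{\log^*N}/\eta$. The output (8) at $i$ depends only on these averages and on the current data within $\rho_0$ hops. Its adjustment radius is therefore at most $r+\rho_0$. ■

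*Remark 1:* A uniform Slater condition yields exact feasibility. Suppose that each problem has a point with $d_i^k\le-\xi$ for all $i$, and let $\varepsilon\le\xi$. Applying Theorem 1 to the functions $d_i^k+\varepsilon$ gives feasible decisions. This tightening raises the optimal value by at most $\varepsilon N/\xi$, as one sees by mixing an optimizer with the Slater point.

## V. DISTRIBUTED IMPLEMENTATION

Algorithm 1 uses global optimizers. We now replace them with solutions of subproblems near recent changes, organized by the logarithmic method of [21]. We need the following form of the exponential ball carving of [8].

*Proposition 5:* Let $S_1,\dots,S_m$ cover the vertices of a graph. Let $\beta\in(0,1)$, and let $\rho\ge\beta^{-1}\ln(m/\beta)$ be an integer. Put $\psi_j(i)=(1-\beta)^{\operatorname{dist}(i,S_j)}$ if $\operatorname{dist}(i,S_j)\le\rho$, and $\psi_j(i)=0$ otherwise. Then

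$$q_i(j)=\psi_j(i)\prod_{j'<j}\big(1-\psi_{j'}(i)\big)$$

defines distributions with $\operatorname{TV}(q_i,q_l)\le2\beta$ for neighbors. If $q_i(j)>0$, then $\operatorname{dist}(i,S_j)\le\rho$ and $i\notin S_{j'}$ for all $j'<j$.

*Proof:* Take independent uniform variables $U_j$ on $(0,1)$, and let $i$ choose the first $j$ with $U_j\le\psi_j(i)$. Such a $j$ exists because the sets cover the graph, and its law is $q_i$. The support claims follow.

For neighbors $i,l$, put $\bar\psi_j=\max\{\psi_j(i),\psi_j(l)\}$. Then $|\psi_j(i)-\psi_j(l)|\le\beta\bar\psi_j+(1-\beta)^\rho$. Their choices differ with probability at most

$$\sum_j\big(\beta\bar\psi_j+(1-\beta)^\rho\big)\prod_{j'<j}(1-\bar\psi_{j'})\le\beta+m(1-\beta)^\rho\le2\beta.\qquad■$$

Fix a horizon $T\ge4$. The users have distinct identifiers and a common clock, and they know $N,T,\Delta,\varepsilon$. In one round, a user may send one message of unrestricted length to each neighbor. With $\eta$ from (7), let

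$$\beta=\eta/5,\qquad\rho_1=\lceil\beta^{-1}\ln((2+\log T)/\beta)\rceil,\qquad\rho_2=\lceil\beta^{-1}\ln(N/\beta)\rceil.$$

For $t\ge1$, obtain $t^-$ by replacing the lowest binary 1 of $t$ with 0. Let $C_t$ be the set of users that change in $(t^-,t]$, and put $C_0=V$. Let $R_t$ be the set of users within $\rho_1$ hops of $C_t$. For $c\in R_t$, the label $(t,c)$ carries the time $t$ and, as its set $S$, the ball of radius $\rho_2$ about $c$ in the induced graph $G[R_t]$.

At time $k$, the weights of user $i$ on these labels are defined by three successive draws.

- Draw $\tau$ from the profile (3), using Proposition 2.1 with accuracy $\beta$. Let $r$ be the order of this selector.
- Draw $t$ from the list $\tau,\tau^-,(\tau^-)^-,\dots,0$, which has at most $2+\log T$ entries. Use Proposition 5 with the sets $C_t$ in this order and radius $\rho_1$.
- Draw $c\in R_t$ using Proposition 5 in $G[R_t]$, with the singletons ordered by identifier and radius $\rho_2$.

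---

**Algorithm 2** Distributed smoothing over the past

Neighbors first exchange their sets $X_i$. At each time $k=0,\dots,T$:

1. the users of $C_k$ flood a notice for $\rho_1$ rounds, which identifies $R_k$ and the distances to $C_k$;
2. the users of $R_k$ flood their functions and the relevant decision sets for $\rho_2$ rounds within $G[R_k]$;
3. each $c\in R_k$ computes $\mathbf x^{(k,c)},\mathbf z^{(k,c)}$ and floods them for $\rho_2$ rounds within $G[R_k]$;
4. the users that change at time $k$ flood a notice for $r$ rounds, which updates the profiles;
5. new values of $\bar{\mathbf z}_i$ are sent to neighbors, changes of membership in $D$ are flooded for $\rho_0$ rounds, and each user outputs (8).

---

Each user stores what it receives, and can therefore evaluate its own weights and averages.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $Q$ be the total number of changes up to time $T\ge4$. Algorithm 2 is $\varepsilon$-feasible and $\varepsilon$-optimal. For a constant $C$ depending only on $\Delta$ and $\varepsilon$, it has adjustment radius at most $C\,2^{\log^*T}$, uses $H\le C(\log N+\log\log T)$ rounds per step, and sends at most

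$$(N+Q)(\log T)^C\log N$$

messages in total.

*Proof:* Couple the three draws of two neighbors in sequence. If they draw the same $t$, both lie in $R_t$ and are neighbors in $G[R_t]$. Their labels thus differ with probability at most $\beta+2\beta+2\beta=\eta$.

Suppose that user $i$ draws $\tau,t,c$. It does not change in $(\tau,k]$, since $\tau\ge\tau_i(k)$. It does not change in $(t,\tau]$ either, since the windows of the list entries preceding $t$ partition this interval and $i$ lies in none of their sets. It also belongs to the set carried by $(t,c)$. Hence the weights are admissible, and Proposition 4 applies.

Given $\tau$, the remaining draws and the points attached to the labels are fixed by time $\tau$. As in Theorem 1, the adjustment radius is at most $r+\rho_0$.

In the following, constants depend on $\Delta$ and $\varepsilon$. Both $\rho_1$ and $r$ are $O(\log\log T)$, and

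$$H=\rho_1+2\rho_2+r+\rho_0+2$$

rounds suffice. Every sender at time $k$ is within $\max\{\rho_1,r+\rho_0+1\}$ hops of $C_k$. There are therefore at most $|C_k|(\log T)^{O(1)}$ senders, each sending at most $\Delta H$ messages.

The windows $(t^-,t]$ have lengths that are powers of two, and windows of equal length are disjoint. Thus $\sum_k|C_k|\le N+Q(1+\log T)$, which gives the message bound. ■

We can now return to the communication model of [1]. Let $\delta_i^k$ be the larger of $\sup_X|f_i^k-f_i^{k-1}|$ and $\sup_X|d_i^k-d_i^{k-1}|$.

*Corollary 1:* In the setting of Theorem 2, suppose that $\delta_i^k\le\varepsilon/(2H)$ for all $i,k$. With one round per time step, the users can generate decisions that are $5\varepsilon$-feasible and $5\varepsilon$-optimal for $H\le k\le T$, using at most

$$\Big(N+\varepsilon^{-1}\sum_{i}\sum_{k=1}^T\delta_i^k\Big)(\log T)^C\log N$$

messages.

*Proof:* Each user stores a copy $(\tilde f_i,\tilde d_i)$ of its initial data. At each time $jH$, it refreshes the copy if either function is off by more than $\varepsilon$ somewhere on $X$. There are at most $\varepsilon^{-1}\sum_{i,k}\delta_i^k$ refreshes.

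During the next $H$ rounds, run step $j$ of Algorithm 2 on the feasible problem with data $(\tilde f_i,\tilde d_i-2\varepsilon)$. Use its output for $(j+1)H\le k<(j+2)H$. At these times the copies are within $2\varepsilon$ of the true data, so $\mathbf x^{k,*}$ is feasible for the stored problem. Returning to the true data adds at most $4\varepsilon$ to each violation and $4\varepsilon N$ to the cost gap. ■

*Remark 2:* These results concern the growth in $N$ and $T$. The constants arising from (7) are exponential in $1/\varepsilon$. Unlike the method of [1], Algorithm 2 transmits problem data and solves subproblems exactly.

## VI. A WORST-CASE NETWORK STUDY

We construct flow problems for which the radius of Theorem 1 is necessary. The *span* of a profile is the interval from its first entry to its last.

*Proposition 6:* For each $J\ge0$, there are an integer $T_J$ and a nonempty set $\Omega$ with $|\Omega|\le\operatorname{tow}(J+4)$ that have the following structure.

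1. Each $\omega\in\Omega$ has two interlacing profiles $a^0(\omega),a^1(\omega)$, each with $2^J$ entries in $\{0,\dots,T_J-1\}$.
2. For each side $e\in\{0,1\}$, the set $\Omega$ is partitioned into classes on which $a^e$ is constant. Class sizes are powers of two.
3. There are maps $o_t:\Omega\to\{0,1\}$, $0\le t<T_J$, with the following property. If $t$ lies in the span of the profile of a class of side $e$, then $o_t\ne e$ on at most a fraction $(1-2^{-J})/8$ of that class.

*Proof:* For $J=0$, take one element, $T_0=2$, $a^e=(e)$ and $o_t=t$.

Given the structure for $J$, put $Z=2^{J+4}$ and $T_{J+1}=Z^{T_J-1}$. For $0\le\ell<T_J$, divide $\{0,\dots,T_{J+1}-1\}$ into consecutive blocks of size $Z^\ell$. Let $W_\ell(c)$ be the block containing $c$. The new elements are all pairs $(\omega,c)$ with $0\le c<T_{J+1}$. If $a^e(\omega)=(b_0,\dots,b_m)$, define

$$a^e(\omega,c)=\big(\min W_{b_m}(c),\dots,\min W_{b_0}(c),\ \max W_{b_0}(c),\dots,\max W_{b_m}(c)\big).$$

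The blocks $W_\ell(c)$ are nested and contain $c$, so interlacing is preserved.

The new classes of side $e$ are the sets $K\times W$, where $K$ is an old class with profile $b$ and $W$ is a block of size $Z^{b_0}$. The new profile is constant on each of them. Let $\ell(t,c)$ be the least $\ell$ with $t\in W_\ell(c)$, and put $o_t(\omega,c)=o_{\ell(t,c)}(\omega)$.

Suppose that $t$ lies in the span associated with $K\times W$. Then $\ell(t,c)\le b_m$ for all $c\in W$, and $\ell(t,c)<b_0$ for at most a fraction $1/Z$ of them. For every other $c$, the induction hypothesis applies to $K$. The exceptional fraction is at most $(1-2^{-J})/8+1/Z=(1-2^{-J-1})/8$.

It remains to bound the size. From $T_{J+1}\ge T_J^2$, induction gives $|\Omega|\le T_J^2$ and $T_J\ge J+2$. Hence $\log T_{J+1}\le2T_J^2$, and so $\log(5T_{J+1}^2)\le5T_J^2$. Since $5T_0^2\le\operatorname{tow}(4)$, the bound follows. ■

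We use a standard fact about expanders. There is an absolute constant $\kappa\in(0,1]$ such that, for every power of two $m$, some graph on $m$ vertices of degree at most 3 has at least $\kappa|S|$ edges leaving each set $S$ with $|S|\le m/2$. Random cubic graphs give this for large $m$ [22], and paths handle the finitely many remaining sizes.

*Theorem 3:* There are absolute constants $c,\varepsilon_0>0$ such that, whenever $N^{-1/2}\le\varepsilon\le\varepsilon_0$, there is a finite sequence of problems (1) on $N$ users with these properties:

- Assumptions 1 and 2 hold, $\Delta\le4$, and each problem has a Slater point with margin $2\varepsilon$;
- decisions are scalar, costs are zero, and constraints are affine;
- at each step exactly one constraint changes, and only in its constant term.

Every $\varepsilon$-feasible sequence for these problems, causal or not, has adjustment radius at least $c\,2^{\log^*N}/\varepsilon$. The time average of $\|\mathbf v(k)-\mathbf v(k-1)\|_1$ is also at least $c\,2^{\log^*N}/\varepsilon$.

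*Proof:* Take $\varepsilon_0=\kappa/256$ and

$$q=\lfloor\kappa/(128\varepsilon)\rfloor\ge2,\qquad u=\kappa/8,\qquad\gamma=u/(2q)\ge8\varepsilon.$$

Apply Proposition 6 with $J=\max\{0,\log^*N-6\}$. Since $N\ge2^{16}$, we have $|\Omega|\le\log N\le\sqrt N$. Also $4q\le\sqrt N$.

*The network.* For each $\omega$, take a path of $q$ links, called a *strand*, oriented from an end node $(\omega,0)$ to an end node $(\omega,1)$. For each class $K$ of side $e$, join the nodes $(\omega,e)$, $\omega\in K$, by an expander as above, with arbitrary orientations.

The users are the nodes and the links, and $G$ is their incidence graph. There are at most $(2q+4)|\Omega|\le N$ users. Attach a path of idle users to one link to reach exactly $N$.

A link controls a flow in $[-1/2,1/2]$, and all other users have the decision set $\{0\}$. A node $w$ with net outflow $\operatorname{out}_w(\mathbf x)$ has the constraint function

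$$d_w(\mathbf x)=\big(b_w-\operatorname{out}_w(\mathbf x)\big)/4, \tag{10}$$

where $b_w=\gamma$ if $w$ is *on* and $b_w=-3$ if it is *off*. All other constraint functions equal $-1$. Assumption 1 holds, and an off node always has $d_w\le-1/4$.

*The sequence.* There are stages $t=0,\dots,T_J-1$. Interior nodes of strands are always on. The node $(\omega,e)$ is on exactly at the stages in the span of $a^e(\omega)$. Between consecutive stages, first switch nodes off and then switch nodes on, one per time step. Each end node switches at most twice, so there are at most $4|\Omega|$ steps. At every intermediate time, the on nodes form a subset of those of some stage.

*Feasibility.* Fix a stage $t$. On strand $\omega$, send flow away from the end $o_t(\omega)$, with successive values $u(1+j/q)$, $j=0,\dots,q-1$. Each interior node has outflow $u/q=2\gamma$. The starting end has outflow $u$, and the other end has outflow in $[-2u,0]$.

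In a class that is on, the mean outflow is at least $\frac78u-\frac18\cdot2u\ge2\gamma$. Individual outflows differ from this mean by at most $3u\le\kappa/2$. The total deviation over a subset $S$ of the class $K$ is therefore at most $\frac\kappa2\min\{|S|,|K\setminus S|\}$ in absolute value. This does not exceed the capacity of the expander links leaving $S$. By the max-flow min-cut theorem, these links can equalize the outflows in the class.

All on nodes then have outflow at least $2\gamma$, so $d_w\le-\gamma/4\le-2\varepsilon$. This gives the Slater points.

*Forced movement.* Take an $\varepsilon$-feasible sequence. By (10), every on node has outflow at least $\gamma-4\varepsilon\ge\gamma/2$. Write $v_{\omega,j}[t]$ for the flow on the $j$-th link of strand $\omega$ at stage $t$.

Fix $0\le s<2^J$ and $1\le j\le q$. On each strand $\omega$, evaluate the outflows of the nodes before link $j$ at stage $a_s^0(\omega)$, and those of the remaining nodes at stage $a_s^1(\omega)$. Every node is on at its evaluation stage. In the sum of these outflows, the expander links cancel, because a class has a single profile. All strand links other than the $j$-th cancel as well. Hence

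$$\sum_\omega\Big(v_{\omega,j}[a_s^0(\omega)]-v_{\omega,j}[a_s^1(\omega)]\Big)\ge\frac\gamma2(q+1)|\Omega|\ge\frac u4|\Omega|. \tag{11}$$

By interlacing, the intervals between $a_s^0(\omega)$ and $a_s^1(\omega)$ have disjoint interiors for different $s$. Summing (11) over $s$ and $j$ gives

$$\sum_k\|\mathbf v(k)-\mathbf v(k-1)\|_1\ge2^Jqu|\Omega|/4.$$

The average movement is thus at least $2^Jqu/16$.

*The radius.* Take $s=\lfloor2^{J-1}\rfloor$ and $j=\lceil q/2\rceil$. By (11), the $j$-th link of some strand $\omega$ moves at a time step between the stages $a_s^0(\omega)$ and $a_s^1(\omega)$. Let $w$ be the end node that changes at this step, and let $b$ be its profile. The span of $b$ cannot contain both stages.

A shortest path in $G$ from this link to $w$, if one exists, first takes at least $q-1$ hops to reach an end of its strand. Suppose that it then traverses $m$ whole strands, each of $2q$ hops. Expander links preserve profiles, and strands join interlacing profiles. Thus $b$ is joined to each of $a^0(\omega),a^1(\omega)$ by at most $m+1$ interlacings. If $m+1\le2^{J-1}-1$, then

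$$b_{s-m-1}\le a_s^e(\omega)\le b_{s+m+1},\qquad e=0,1,$$

and the span of $b$ contains both stages, a contradiction. Therefore $m\ge2^{J-1}-1$ when $J\ge1$. In all cases, the distance is at least $q-1+2qm\ge2^Jq/4$.

Both claims follow from $q\ge\kappa/(256\varepsilon)$ and $2^J\ge2^{\log^*N}/64$. ■

Finally, memory is essential. The next result applies to any fixed regularization whose optimizer is $\varepsilon$-feasible. Its proof is a standard indistinguishability argument; compare [9], [10].

*Proposition 7:* For $N^{-1/2}\le\varepsilon\le\varepsilon_0$, there is a network of $N$ users with $\Delta\le3$ on which every memoryless rule that is $\varepsilon$-feasible for all feasible flow problems (10) has adjustment radius $\Omega((\log N)/\varepsilon)$.

*Proof:* For every $g\ge3$, there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices [23]. Take $g=\lfloor\frac12\log N\rfloor-1$, and replace each edge by a strand of $q$ links. Define users, padding and constraints as above, now allowing any node to be on or off. Before padding, there are at most $3q\sqrt N\le N$ users.

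Put $h=\lfloor g/2\rfloor-1$ and fix an original vertex $z$. On every strand incident with an original vertex at most $h$ strands from $z$, send the flow used in Theorem 3 away from $z$. The girth makes this direction well defined. Each such vertex other than $z$ has one incoming and two outgoing strands, and hence outflow $2u-u(2-1/q)=2\gamma$. The vertex $z$ has outflow $3u$. A problem is therefore feasible whenever its on nodes lie in $B(z,2qh)$.

Suppose that the rule has adjustment radius $r<q(2h-1)$. Every node $w$ is within $q$ hops of an original vertex, so any problem whose on nodes lie in $B(w,r+1)$ is feasible. For each link $l$, let $x_l$ be its output when exactly the nodes of $B(l,r)$ are on. If $l$ is incident with $w$, switching on the other nodes of $B(w,r+1)$ leaves this output unchanged.

Because the rule is memoryless, $\mathbf x$ agrees on all links incident with $w$ with the output for one problem in which $w$ is on. Thus $\operatorname{out}_w(\mathbf x)\ge\gamma/2$ for every $w$. This is impossible, since outflows sum to zero. Hence $r\ge q(2h-1)\ge q(\log N)/8$. ■

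Two questions remain open. For fixed $\Delta\ge4$ and small fixed $\varepsilon$, our bounds place the worst-case number of users that must move per change between $\Omega(2^{\log^*N})$ and $\exp(O(2^{\log^*N}))$, and we do not know its exact order. It would also be useful to obtain Theorem 2 with first-order updates and short messages.
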